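\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{\it Remark}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\artanh}{artanh}

\title{Necessary and sufficient conditions for the identifiability of sine-skewed circular distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sine-skewed circular distributions are known to be identifiable when the cosine moments of the symmetric base densities satisfy certain growth and separation conditions. In this paper, all continuous densities that are sine-skewed about two different axes are determined, with no restriction on the bases. This gives a necessary and sufficient condition for the identifiability of every sine-skewed family with continuous bases. The answer depends on the arithmetic of the angle between the axes, and an exact small-divisor criterion governs the irrational case. A density with a nonzero skewness parameter has at most three axes. We also prove identifiability over the nonparametric class of bases with a positive first cosine moment and a convergent ratio of consecutive cosine moments, even when the skewing function is an unknown trigonometric polynomial. The sine-skewed Jones--Pewsey family is shown to be identifiable once the cardioid bases, for which identifiability fails, are removed. Finite mixtures and cylindrical distributions are also treated.
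\end{abstract}

\section{Introduction}
A statistical model is identifiable if distinct parameter values give distinct distributions. Without this property no estimator of the parameter can be consistent. For asymmetric models on the circle it can be hard to verify, because a change of location may be compensated by changes of skewness and shape.

A widely used asymmetric model is the sine-skewed distribution of Umbach and Jammalamadaka (2009) and Abe and Pewsey (2011), in which a symmetric base density is multiplied by $1+\lambda\sin(\theta-\mu)$. Miyata, Shiohama and Abe (2022) studied its identifiability by adapting the method of Teicher (1963), which Holzmann, Munk and Stratmann (2004) had applied to symmetric circular mixtures. Their Theorem 1 is a general principle for separating two distributions by a limit of ratios of transforms. Their Theorem 2 turns it into three sufficient conditions on the cosine moments of the bases. The conditions hold for the von Mises family and for the wrapped Cauchy family, but not for the wrapped normal family. Miyata, Shiohama and Abe (2024) later proved identifiability for the same two base families under polynomial skewing functions of a prespecified order. A related local question, the singularity of the Fisher information at $\lambda=0$, was settled by Ley and Verdebout (2014) on the circle and by Schutte, Loizidou and Laheurte (2026) on the torus. We know of no earlier necessary and sufficient condition for global identifiability.

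In this paper, we obtain such a condition by listing all the ways in which two sine-skewed densities can coincide. Each sine-skewed representation prescribes how the density changes under a reflection of the circle. Two representations therefore prescribe how it changes under a rotation, and the resulting equation can be solved completely. For a rational rotation, the solutions are the periodic multiples of one explicit trigonometric polynomial. For an irrational rotation there is at most one solution, and it exists exactly when an explicit series converges. Solving a difference equation over a rotation by Fourier series is classical. So is the use of lacunarity in such problems; see Herman (2004).

The paper is arranged as follows. Section \ref{sec:main} states the classification, the criterion for identifiability and a sharp bound on the number of representations. Section \ref{sec:circ} gives sufficient conditions that are easy to check and that contain the circular results on sine-skewed and polynomially skewed families quoted above. It also gives counterexamples and a result on finite mixtures. Section \ref{sec:cyl} deals with the cylinder, and Section \ref{sec:concl} contains concluding remarks. The proofs are in Appendix \ref{app:proofs}, and the moments of the standard bases are examined in Appendix \ref{app:moments}.

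\section{Main results}\label{sec:main}
Let $\T=\mathbb{R}/2\pi\Z$, and let $\mathcal{B}$ be the set of all continuous even probability densities on $\T$. Zeros are allowed. For $\mathcal{G}\subseteq\mathcal{B}$, let $\mathcal{F}(\mathcal{G})$ be the family
\begin{equation}\label{ss}
f(\theta|\mu,g,\lambda)=g(\theta-\mu)\{1+\lambda\sin(\theta-\mu)\},\qquad (\mu,g,\lambda)\in\T\times\mathcal{G}\times[-1,1].
\end{equation}
It is \emph{identifiable} if the density determines $(\mu,g,\lambda)$. A parametric model with bases $g_\psi$ is identifiable if and only if $\psi\mapsto g_\psi$ is injective and $\mathcal{F}(\{g_\psi\})$ is identifiable.

If a density $f$ has the form \eqref{ss} for some $g\in\mathcal{B}$, we call $(\mu,\lambda)$ a \emph{representation} and $\mu$ a \emph{centre} of $f$. The centre determines the other parameters, because
\begin{equation}\label{recover}
g(t)=\frac{f(\mu+t)+f(\mu-t)}{2},\qquad \lambda=\frac{E\{\sin(\Theta-\mu)\}}{E\{\sin^2(\Theta-\mu)\}},
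\end{equation}
where $\Theta$ has density $f$. The parameters $(\mu,g,\lambda)$ and $(\mu+\pi,g(\cdot+\pi),-\lambda)$ always give the same density. The problem is thus to find the densities with two centres that differ modulo $\pi$. After a rotation we may take these centres to be $0$ and $d\notin\pi\Z$.

Let $\mathcal{C}(d,\lambda_1,\lambda_2)$ be the set of continuous densities having both representations $(0,\lambda_1)$ and $(d,\lambda_2)$. Define $r_j\in[-1,1]$ by $\lambda_j=2r_j/(1+r_j^2)$, and put
\begin{equation}\label{Pn}
P_n(\theta;d,\lambda)=\prod_{j=0}^{n-1}\left[1+\lambda\sin\left\{(-1)^j\theta+2\lceil j/2\rceil d\right\}\right].
\end{equation}
Our main theorem describes $\mathcal{C}(d,\lambda_1,\lambda_2)$ for all values of its arguments.

\begin{theorem}\label{thm:class}
Let $d\notin\pi\Z$ and $\lambda_1,\lambda_2\in[-1,1]$, and write $\mathcal{C}=\mathcal{C}(d,\lambda_1,\lambda_2)$.
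\begin{itemize}
\item[(a)] Suppose that $d=\pi\ell/q$ in lowest terms, with $q$ even. Then $\mathcal{C}$ consists of the densities
\[
f(\theta)=P_{q/2}(\theta;d,\lambda_1)\,P_{q/2}(\theta-d;-d,\lambda_2)\,h(\theta),
\]
where $h\ge0$ is continuous, even and $2\pi/q$-periodic.
\item[(b)] Suppose that $d=\pi\ell/q$ in lowest terms, with $q\ge3$ odd. Then $\mathcal{C}$ is empty unless $\lambda_2=(-1)^\ell\lambda_1$. In that case it consists of the densities $f(\theta)=P_q(\theta;d,\lambda_1)h(\theta)$, with $h$ as in (a).
\item[(c)] Suppose that $d/\pi$ is irrational. Then $\mathcal{C}$ is nonempty if and only if $|\lambda_1|<1$, $|\lambda_2|<1$ and
\begin{equation}\label{series}
\sum_{k\ \mathrm{odd}}\frac{|r_1^k\cos kd-r_2^k|}{k\,|\sin kd|}<\infty .
\end{equation}
In that case its only element is
\begin{equation}\label{fstar}
f(\theta)\propto\exp\left\{\sum_{k\ \mathrm{odd}}\frac{2(-1)^{(k-1)/2}}{k}\cdot\frac{r_1^k\cos k(\theta-d)-r_2^k\cos k\theta}{\sin kd}\right\}.
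\end{equation}
\end{itemize}
\end{theorem}
Here and below, sums over odd $k$ run over $k=1,3,5,\dots$.

\begin{remark}\rm
Both alternatives in (c) occur. Let $|\lambda_1|,|\lambda_2|<1$. If $d/\pi$ is irrational and not a Liouville number, then $1/|\sin kd|$ grows at most polynomially, so \eqref{series} holds and \eqref{fstar} is real analytic. This covers almost every $d$. On the other hand, fix $(\lambda_1,\lambda_2)\ne(0,0)$. The $k$th term of \eqref{series} tends to infinity as $d\to\pi\ell/k$ whenever $(-1)^\ell r_1\ne r_2$, and such points are dense. Hence the terms are unbounded, and \eqref{series} fails, for a residual set of $d$.
\end{remark}

We call $(g_1,g_2)$ an \emph{exceptional pair} if
\[
g_1(t)=\frac{f(t)+f(-t)}{2},\qquad g_2(t)=\frac{f(d+t)+f(d-t)}{2}
\]
for one of the densities $f$ displayed in Theorem \ref{thm:class} and the corresponding $d$. The case $g_1=g_2$ is included.

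\begin{theorem}\label{thm:iff}
Let $\mathcal{G}$ be any subset of $\mathcal{B}$. The family $\mathcal{F}(\mathcal{G})$ is identifiable if and only if
\begin{itemize}
\item[(A)] there is no $g\in\mathcal{G}$ with $g(\cdot+\pi)\in\mathcal{G}$, and
\item[(B)] $\mathcal{G}\times\mathcal{G}$ contains no exceptional pair.
\end{itemize}
\end{theorem}

\begin{remark}\rm
Theorem 1 of Miyata et al.\ (2022) leaves the choice of transform open. Every identifiable family satisfies its hypothesis, with the transform $1+F$, where $F$ is the distribution function, and a constant sequence. That principle therefore does not by itself say which families are identifiable. Theorems \ref{thm:class} and \ref{thm:iff} answer this question for the model \eqref{ss}.
\end{remark}

When identifiability fails, the ambiguity is small, even if the base is completely unknown.

\begin{theorem}\label{thm:three}
Suppose that a continuous density has a representation with $\lambda\ne0$. Then it has at most three centres modulo $\pi$, and at most two of them have a nonzero skewness parameter.
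\end{theorem}
Both bounds are attained. For $0<a\le1$, the density $(1+a\cos\theta)(1+a\sin\theta)/(2\pi)$ has the representations $(0,a)$, $(\pi/2,-a)$ and $(\pi/4,0)$.

\subsection{Application to circular distributions}\label{sec:circ}
For $g\in\mathcal{B}$ and $p\in\Z$, write
\[
\alpha_p=\alpha_p(g)=\int_{\T}\cos(pt)g(t)\,dt,\qquad D_p=\alpha_{p-1}-\alpha_{p+1},\qquad e_p=\frac{D_p}{\alpha_p}.
\]
The trigonometric moments of \eqref{ss} are
\begin{equation}\label{phi}
\varphi_p=E(e^{\ii p\Theta})=e^{\ii p\mu}(\alpha_p+\ii\lambda D_p/2).
\end{equation}
Theorem 2 of Miyata et al.\ (2022) assumes (i) $\alpha_1\ne0$, (ii) $\inf_{p\ge1}|e_p|>0$, and (iii) the existence of $c\ge0$ such that $e_p=O(p^c)$ for every base and, for distinct bases, either $p^c\alpha_p(g)/\alpha_p(g')\to0$ or $p^{-c}\alpha_p(g)/\alpha_p(g')\to\infty$. Our first application removes the growth condition and the rate of separation.

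\begin{corollary}\label{cor:msa}
Suppose that every $g\in\mathcal{G}$ has $\alpha_1\ne0$, $\alpha_p\ne0$ for all large $p$, and $\liminf_{p\to\infty}|e_p|>0$. Suppose also that $|\alpha_p(g)/\alpha_p(g')|$ tends to $0$ or $\infty$ whenever $g,g'\in\mathcal{G}$ are distinct. Then $\mathcal{F}(\mathcal{G})$ is identifiable.
\end{corollary}

For regularly behaved moments, no comparison between different bases is needed at all. Let $\mathcal{R}$ be the set of $g\in\mathcal{B}$ such that $\alpha_p\ne0$ for all large $p$ and
\[
\rho(g)=\lim_{p\to\infty}\alpha_{p+1}/\alpha_p
\]
exists and is finite. Since $\alpha_p$ is bounded, $|\rho(g)|\le1$. Let $\mathcal{S}$ be the set of odd real trigonometric polynomials $S$, of any degree, with $|S|\le1$.

\begin{theorem}\label{thm:ratio}
\begin{itemize}
\item[(a)] The family
\[
g(\theta-\mu)\{1+S(\theta-\mu)\},\qquad \mu\in\T,\quad g\in\mathcal{R},\quad\alpha_1(g)>0,\quad S\in\mathcal{S},
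\]
is identifiable with respect to $(\mu,g,S)$. Its trigonometric moments satisfy
\begin{equation}\label{mu}
e^{2\ii\mu}=\lim_{p\to\infty}\frac{\varphi_{p+1}\,\overline{\varphi_p}}{\overline{\varphi_{p+1}}\,\varphi_p}.
\end{equation}
\item[(b)] Let $g\in\mathcal{R}$. Apart from $\mu$ and $\mu+\pi$, the only possible centres of $f(\cdot|\mu,g,\lambda)$ are $\mu\pm\pi/2$. They are centres if and only if $g(t)=(1+a\cos t)h(t)$ with $0<|a|\le1$ and $h$ continuous, even and $\pi$-periodic. This cannot happen when $\rho(g)=0$.
\end{itemize}
\end{theorem}

Part (a) covers the extended sine-skewed densities of Miyata et al.\ (2024). For these, $S(t)=2G_m(\lambda\sin t)-1$, where $G_m$ is a polynomial of degree $2m+1$ that is strictly increasing on $[-1,1]$. Their Propositions 1 and 2 treat a fixed $m$ with von Mises bases or with wrapped Cauchy bases. By (a), the base may range over all $g\in\mathcal{R}$ with $\alpha_1>0$, and $m$ is identified as well if $\lambda\ne0$. Some restriction on $S$ is needed, since any density is skew-symmetric about any point when the skewing function is arbitrary (Wang, Boyer and Genton, 2004).

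By part (b), the sine-skewed von Mises and wrapped normal densities have no second axis, whatever competing base is allowed. A sine-skewed wrapped Cauchy density always has one, because $1/(1-a\cos t)=(1+a\cos t)/(1-a^2\cos^2t)$.

We next consider two standard classes. The bases of Jones and Pewsey (2005) are
\[
g(t)\propto\{1+\tanh(\kappa\psi)\cos t\}^{1/\psi},\qquad\kappa>0,\quad\psi\in\mathbb{R},
\]
where $\psi=0$ stands for the von Mises density $g(t)\propto e^{\kappa\cos t}$. The values $\psi=-1$ and $\psi=1$ give the wrapped Cauchy and cardioid densities. The symmetric wrapped stable bases have $\alpha_p=\exp(-\sigma|p|^\tau)$ with $\sigma>0$ and $0<\tau\le2$, and $\tau=2$ gives the wrapped normal. They violate condition (ii) above if $\tau<1$, and condition (iii) if $\tau>1$.

\begin{proposition}\label{prop:JP}
Let $\mathcal{G}$ consist of all Jones--Pewsey bases with $\psi\ne1$ together with all symmetric wrapped stable bases. Then $\mathcal{F}(\mathcal{G})$ is identifiable. The sine-skewed cardioid family, $\psi=1$, is not identifiable.
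\end{proposition}

Smoothness and unimodality of the base do not suffice, even when the base is known. The next result is a global counterpart of the singular Fisher information of the sine-skewed von Mises model.

\begin{proposition}\label{prop:near}
Every von Mises base is the limit in $C^2(\T)$ of real analytic bases $g$, strictly decreasing on $[0,\pi]$, for which the two-parameter family $\mathcal{F}(\{g\})$ is not identifiable.
\end{proposition}

Finally, Miyata et al.\ (2022, Section 3) raise the question of identifiability for finite mixtures with an unknown number of components; Miyata, Shiohama and Abe (2020) consider a known number. As \eqref{ss} is affine in $\lambda$, components sharing $(\mu,g)$ merge into one. For the following bases, this and relabelling are the only ambiguities.

\begin{proposition}\label{prop:mix}
Consider the mixtures $\sum_{j=1}^Nw_jf(\theta|\mu_j,g_j,\lambda_j)$ with $w_j>0$ and $\sum_jw_j=1$. Suppose that the pairs $(\mu_j,g_j)$ are distinct and each $g_j$ is von Mises or symmetric wrapped stable. Then the mixture determines $N$ and the set $\{(w_j,\mu_j,g_j,\lambda_j):1\le j\le N\}$.
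\end{proposition}

\subsection{Application to cylindrical distributions}\label{sec:cyl}
On the cylinder the reflection argument is simpler, because the linear variable carries information about the centre. Let $\mathcal{K}$ be the set of positive continuous densities $f_0(t,x)$ on $\T\times(0,\infty)$ that are even in $t$ and have two further properties. First, $\iint\cos(t)f_0(t,x)\,dt\,dx>0$. Second, for some $x$ and $x'$, the function $t\mapsto f_0(t,x)/f_0(t,x')$ has no period outside $2\pi\Z$.

\begin{proposition}\label{prop:cyl}
The family $f_0(\theta-\mu,x)\{1+\lambda\sin(\theta-\mu)\}$, with $\mu\in\T$, $f_0\in\mathcal{K}$ and $\lambda\in[-1,1]$, is identifiable with respect to $(\mu,f_0,\lambda)$.
\end{proposition}
The bases of Abe and Ley (2017) and of Imoto, Shimizu and Abe (2019) belong to $\mathcal{K}$ when their concentration parameter is positive. Indeed, their circular marginals are wrapped Cauchy, and for $x\ne x'$ the above ratio is a strictly monotone function of $\cos t$. In these two models, whose parametric identifiability was proved by Miyata et al.\ (2022), location and skewness thus remain identified when the base is left unspecified in $\mathcal{K}$.

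\section{Concluding Remarks}\label{sec:concl}
We have determined all coincidences between sine-skewed circular densities with continuous bases. Identifiability fails for the unrestricted class of bases, and also for the cardioid class, but it holds on a large nonparametric class containing the other usual choices. Formula \eqref{mu} uses moments of arbitrarily high order, so it does not by itself give a stable estimator. Rates of estimation under an unknown base remain to be studied, as does the corresponding classification on tori and spheres.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, T. and Ley, C. (2017). A tractable, parsimonious and flexible model for cylindrical data, with applications. \emph{Econom. Stat.} 4, 91--104.
\item Abe, T. and Pewsey, A. (2011). Sine-skewed circular distributions. \emph{Statist. Papers} 52, 683--707.
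\item Herman, M. R. (2004). $L^2$ regularity of measurable solutions of a finite-difference equation of the circle. \emph{Ergodic Theory Dynam. Systems} 24, 1277--1281.
\item Holzmann, H., Munk, A. and Stratmann, B. (2004). Identifiability of finite mixtures -- with applications to circular distributions. \emph{Sankhy\=a} 66, 440--449.
\item Imoto, T., Shimizu, K. and Abe, T. (2019). A cylindrical distribution with heavy-tailed linear part. \emph{Jpn. J. Stat. Data Sci.} 2, 129--154.
\item Jones, M. C. and Pewsey, A. (2005). A family of symmetric distributions on the circle. \emph{J. Amer. Statist. Assoc.} 100, 1422--1428.
\item Khinchin, A. Ya. (1964). \emph{Continued Fractions}. University of Chicago Press.
\item Ley, C. and Verdebout, T. (2014). Simple optimal tests for circular reflective symmetry about a specified median direction. \emph{Statist. Sinica} 24, 1319--1339.
\item Miyata, Y., Shiohama, T. and Abe, T. (2020). Estimation of finite mixture models of skew-symmetric circular distributions. \emph{Metrika} 83, 895--922.
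\item Miyata, Y., Shiohama, T. and Abe, T. (2022). Identifiability of asymmetric circular and cylindrical distributions. \emph{Sankhy\=a A}; arXiv:1908.09114.
\item Miyata, Y., Shiohama, T. and Abe, T. (2024). An extension of sine-skewed circular distributions. arXiv:2402.09788.
\item Rudin, W. (1962). \emph{Fourier Analysis on Groups}. Interscience.
\item Schutte, E., Loizidou, S. and Laheurte, V. (2026). On the singularity of the Fisher Information matrix in the sine-skewed family on the $d$-dimensional torus. arXiv:2603.04369.
\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.
\item Umbach, D. and Jammalamadaka, S. R. (2009). Building asymmetry into circular distributions. \emph{Statist. Probab. Lett.} 79, 659--663.
\item Wang, J., Boyer, J. and Genton, M. G. (2004). A skew-symmetric representation of multivariate distributions. \emph{Statist. Sinica} 14, 1259--1270.
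\end{list}

\appendix
\section{Proofs}\label{app:proofs}
We use two classical results.
\begin{itemize}
\item \emph{Legendre's theorem} (Khinchin, 1964, Theorem 19). If $\omega$ is irrational and a reduced fraction satisfies $|\omega-p/q|<1/(2q^2)$, then $p/q$ is a convergent of $\omega$. The denominators $q_n$ of the convergents satisfy $q_{n+2}\ge2q_n$.
\item \emph{Sidon's theorem for finite unions} (Rudin, 1962, Section 5.7). Let $E$ be a finite union of sequences of positive integers, in each of which consecutive terms have ratio at least $2$. A continuous function on $\T$ whose Fourier coefficients vanish outside $E\cup(-E)$ has an absolutely convergent Fourier series.
\end{itemize}
We also need an elementary fact, which follows from $\sin(x+\ii y)=\sin x\cosh y+\ii\cos x\sinh y$.
\begin{itemize}
\item[(Z)] For $|\lambda|\le1$, every complex zero of $1+\lambda\sin z$ has real part in $\pi/2+\pi\Z$, and every non-real zero is simple.
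\end{itemize}

Put $b_k(r)=2(-1)^{(k-1)/2}r^k/k$ for odd $k$, and $b_k(r)=0$ for even $k$. If $\lambda=2r/(1+r^2)$, then
\begin{equation}\label{factor}
1+\lambda\sin t=\frac{|1-\ii re^{\ii t}|^2}{1+r^2}.
\end{equation}
Taking the odd part of the logarithm gives
\begin{equation}\label{artanh}
\artanh(\lambda\sin t)=\sum_{k\ge1}b_k(r)\sin kt .
\end{equation}
The series converges absolutely if $|\lambda|<1$, and in $L^2$ if $|\lambda|=1$.

\begin{lemma}\label{lem:refl}
A continuous density $f$ has the representation $(\mu,\lambda)$ if and only if
\begin{equation}\label{refl}
f(\mu+t)(1-\lambda\sin t)=f(\mu-t)(1+\lambda\sin t)\qquad(t\in\T).
\end{equation}
If $f>0$ and $|\lambda|<1$, this holds if and only if the Fourier sine coefficients of $t\mapsto\log f(\mu+t)$ are $b_k(r)$.
\end{lemma}
{\sc Proof.} Equation \eqref{ss} implies \eqref{refl}. Conversely, define $g$ by \eqref{recover}. Then \eqref{refl} reads $f(\mu+t)-f(\mu-t)=2\lambda\sin(t)g(t)$, so that $f(\mu+t)=g(t)(1+\lambda\sin t)$. For the second assertion, take logarithms in \eqref{refl} and use \eqref{artanh}. \qed

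Let $f\in\mathcal{C}(d,\lambda_1,\lambda_2)$. Applying \eqref{refl} at $d$ with $t=\theta+d$, and then at $0$ with $t=\theta$, we obtain
\begin{align}
&f(\theta+2d)(1+\lambda_1\sin\theta)\{1-\lambda_2\sin(\theta+d)\}\notag\\
&\qquad=f(\theta)(1-\lambda_1\sin\theta)\{1+\lambda_2\sin(\theta+d)\}.\label{rot}
\end{align}

\begin{lemma}\label{lem:orbit}
Let $d/\pi$ be irrational and $f\in\mathcal{C}(d,\lambda_1,\lambda_2)$. Then $|\lambda_1|,|\lambda_2|<1$ and $f>0$. If $f$ extends to an entire function, then $\lambda_1=\lambda_2=0$.
\end{lemma}
{\sc Proof.} A rotation interchanges the roles of the two centres, so it suffices to treat $\lambda_1$. Suppose either that $|\lambda_1|=1$, or that $\lambda_1\ne0$ and $f$ is entire. Choose $z$ with $1+\lambda_1\sin z=0$, taking $z$ real in the first case. In the second case \eqref{refl} and \eqref{rot} hold for complex arguments. In both cases \eqref{refl} gives $f(z)=0$.

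For $\theta=z-2nd$ with $n\ge1$, neither $\theta$ nor $\theta+d$ has real part in $\pi/2+\pi\Z$. By (Z), the coefficient of $f(\theta)$ in \eqref{rot} is nonzero. Induction gives $f(z-2nd)=0$ for all $n\ge0$. Modulo $2\pi$, these points are dense in the horizontal line through $z$. Hence $f\equiv0$, a contradiction.

Since $|\lambda_1|,|\lambda_2|<1$, a real zero of $f$ would propagate along a dense orbit by \eqref{rot}. Thus $f>0$. \qed

{\sc Proof of Theorem \ref{thm:class}.} In Steps 1--3 we let $d=\pi\ell/q$ in lowest terms. We write $H=(2\pi/q)\Z/2\pi\Z$ for the subgroup generated by $2d$.

\emph{Step 1. The polynomials are solutions.} Let $v_j$ be the $j$th factor in \eqref{Pn}, so that
\[
v_{2i}(\theta)=1+\lambda\sin(\theta+2id),\qquad v_{2i-1}(\theta)=1+\lambda\sin(2id-\theta).
\]
The reflection $\theta\mapsto2d-\theta$ interchanges $v_{2i}$ and $v_{2i+1}$. The reflection $\theta\mapsto-\theta$ interchanges $v_{2i-1}$ and $v_{2i}$.

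Let $q=2n$. Then $\ell$ is odd and $nd=\ell\pi/2$. If $n$ is even, $v_{n-1}(\theta)=1\pm\lambda\cos\theta$. If $n$ is odd, $v_{n-1}(\theta)=1\pm\lambda\cos(\theta-d)$. Pairing the other factors shows, in both cases, that $P_n$ is symmetric about $d$ and that $v_1\cdots v_{n-1}$ is even. Hence $P_n(\theta;d,\lambda_1)$ satisfies \eqref{refl} for $(0,\lambda_1)$ and $(d,0)$. In the same way, $P_n(\theta-d;-d,\lambda_2)$ satisfies it for $(d,\lambda_2)$ and $(0,0)$. Their product, denoted by $P$, satisfies it for $(0,\lambda_1)$ and $(d,\lambda_2)$.

Let $q$ be odd, and put $P=P_q(\cdot;d,\lambda_1)$. Then $v_1\cdots v_{q-1}$ is even, $v_0\cdots v_{q-2}$ is symmetric about $d$, and $v_{q-1}(\theta)=1+(-1)^\ell\lambda_1\sin(\theta-d)$. So $P$ satisfies \eqref{refl} for $(0,\lambda_1)$ and $(d,(-1)^\ell\lambda_1)$.

A function is symmetric about both $0$ and $d$ exactly when it is even and $H$-invariant. All the densities listed in (a) and (b) therefore belong to $\mathcal{C}$.

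\emph{Step 2. The constraint for odd $q$.} Let $f\in\mathcal{C}$, and put $\epsilon=(-1)^{(q-1)/2}$. By \eqref{factor},
\[
\prod_{\eta\in H}\{1\pm\lambda_j\sin(\theta+\eta)\}=\frac{1+r_j^{2q}}{(1+r_j^2)^q}\,(1\pm\epsilon\Lambda_j\sin q\theta),\qquad\Lambda_j=\frac{2r_j^q}{1+r_j^{2q}}.
\]
On the nonempty open set where $f>0$, less finitely many points, we may iterate \eqref{rot} $q$ times and cancel $f(\theta)$. With $y=\epsilon\sin q\theta$, this gives
\[
(1+\Lambda_1y)\{1-(-1)^\ell\Lambda_2y\}=(1-\Lambda_1y)\{1+(-1)^\ell\Lambda_2y\}.
\]
Hence $\Lambda_1=(-1)^\ell\Lambda_2$. The map $r\mapsto2r^q/(1+r^{2q})$ is odd and injective on $[-1,1]$, so $\lambda_2=(-1)^\ell\lambda_1$.

\emph{Step 3. There are no other solutions.} We first show that $P$ does not vanish on a whole coset of $H$. A factor $v_j$ has no zero if $|\lambda|<1$. If $|\lambda|=1$, it has one zero in $\T$, which lies in $-\lambda\pi/2+H$ for even $j$ and in $\lambda\pi/2+H$ for odd $j$.

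For even $q$ we have $\pi\in H$ and $d\notin H$. The two factors of $P$ then have their zeros in the distinct cosets $\pi/2+H$ and $d+\pi/2+H$, so each coset contains at most $q/2$ zeros. For odd $q$ we have $\pi\notin H$, so each coset contains at most $(q+1)/2<q$ zeros.

It follows that, for $f\in\mathcal{C}$, the function
\[
h(\theta)=\frac{\sum_{\eta\in H}f(\theta+\eta)}{\sum_{\eta\in H}P(\theta+\eta)}
\]
is continuous, nonnegative and $H$-invariant. Since $f$ and $P$ satisfy the same two equations \eqref{refl}, the ratio $f/P$ is even and $H$-invariant outside a finite set. It therefore equals $h$ outside a finite set. By continuity, $h$ is even and $f=Ph$ everywhere. This proves (a) and (b).

\emph{Step 4. The irrational case: uniqueness and sufficiency.} By Lemma \ref{lem:orbit}, we may assume that $R=\max(|r_1|,|r_2|)<1$, and every $f\in\mathcal{C}$ is positive. Let $A_k$ and $B_k$ be the cosine and sine coefficients of $\log f$. By Lemma \ref{lem:refl}, a positive continuous density $f$ belongs to $\mathcal{C}$ if and only if, for all $k\ge1$,
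\begin{equation}\label{AB}
B_k=b_k(r_1),\qquad B_k\cos kd-A_k\sin kd=b_k(r_2).
\end{equation}
As $\sin kd\ne0$, these equations determine $\log f$ up to a constant, and their solution is the series in \eqref{fstar}. Let $c_k$ be the $k$th term of \eqref{series}. Then $|A_k|=2c_k$ for odd $k$, and $A_k=0$ for even $k\ge2$. If \eqref{series} holds, the series in \eqref{fstar} converges absolutely and defines an element of $\mathcal{C}$.

\emph{Step 5. The irrational case: necessity of \eqref{series}.} Let $f\in\mathcal{C}$. Then $M=\sup_kc_k<\infty$, because $\log f$ is continuous. Put $\omega=d/\pi$, let $E$ be the set of denominators of its convergents, and let $\|\cdot\|$ be the distance to $\Z$. Fix an odd $k\notin E$.

If $\|k\omega\|\ge1/(4k)$, then $|\sin kd|\ge1/(2k)$, and so $c_k\le4R^k$.

Otherwise, let $l$ be the integer nearest to $k\omega$, write $l/k=p/q$ in lowest terms, and put $k=mq$. Legendre's theorem gives $q\in E$. Thus $m$ and $q$ are odd and $m\ge3$. Set $\delta=qd-p\pi$ and $s=(-1)^pr_1$, so that $0<|m\delta|<\pi/4$. For $j\in\{1,m\}$ we have
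\[
jq\,c_{jq}=\frac{|s^{jq}\cos j\delta-r_2^{jq}|}{|\sin j\delta|}.
\]
Since $(1-\cos j\delta)/|\sin j\delta|\le1$, it follows that
\[
\left|\,jq\,c_{jq}-\frac{|s^{jq}-r_2^{jq}|}{|\sin j\delta|}\right|\le R^{jq}.
\]
Moreover, $|s^{mq}-r_2^{mq}|\le mR^{k-q}|s^q-r_2^q|$ and $|\sin m\delta|\ge|\sin\delta|$. Therefore $kc_k\le R^k+mR^{k-q}(qc_q+R^q)$, and
\[
c_k\le2R^k+R^{k-q}c_q\le2R^k+MR^{2k/3}.
\]

We have shown that $\sum_{k\notin E}|A_k|<\infty$, and clearly $\sum_k|B_k|<\infty$. Subtracting these parts and the constant term from $\log f$ leaves a continuous function with Fourier series $\sum_{k\in E}A_k\cos k\theta$. The set $E$ is the union of the sequences $(q_{2n})$ and $(q_{2n+1})$. Sidon's theorem now gives $\sum_{k\in E}|A_k|<\infty$, which proves \eqref{series}. \qed

{\sc Proof of Theorem \ref{thm:iff}.} Suppose that $f(\cdot|\mu_1,g_1,\lambda_1)=f(\cdot|\mu_2,g_2,\lambda_2)$ with $g_1,g_2\in\mathcal{G}$, and put $d=\mu_2-\mu_1\in\T$. If $d=0$, the parameters agree by \eqref{recover}. If $d=\pi$, then $g_2=g_1(\cdot+\pi)$, which violates (A). Otherwise $(g_1,g_2)$ is exceptional by Theorem \ref{thm:class}, which violates (B).

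Conversely, if (A) fails for $g$, then $(0,g,0)$ and $(\pi,g(\cdot+\pi),0)$ give the same density. If (B) fails for $(g_1,g_2)$, then $(0,g_1,\lambda_1)$ and $(d,g_2,\lambda_2)$ do. \qed

{\sc Proof of Theorem \ref{thm:three}.} Let $(\mu_j,\lambda_j)$, $j=1,2,3$, be representations of $f$ whose centres are distinct modulo $\pi$. Put $\sigma_j\theta=2\mu_j-\theta$ and $L_j(\theta)=\artanh\{\lambda_j\sin(\theta-\mu_j)\}$. Outside a finite set, \eqref{refl} reads $f(\sigma_j\theta)=f(\theta)e^{-2L_j(\theta)}$. Since $\sigma_1\sigma_2\sigma_3=\sigma_3\sigma_2\sigma_1$, we obtain
\[
L_3(\theta)+L_2(\sigma_3\theta)+L_1(\sigma_2\sigma_3\theta)=L_1(\theta)+L_2(\sigma_1\theta)+L_3(\sigma_2\sigma_1\theta)
\]
at all but finitely many points where $f>0$. After doubling and exponentiating, both sides are rational functions of $e^{\ii\theta}$. The identity thus holds outside a finite subset of $\T$. By \eqref{artanh}, the difference of the two sides has the Fourier series
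\[
2\sum_{k\ \mathrm{odd}}\cos k(\theta-\mu_1+\mu_2-\mu_3)\sum_{j=1}^3b_k(r_j)\sin k\delta_j,
\]
where $(\delta_1,\delta_2,\delta_3)=(\mu_2-\mu_3,\mu_3-\mu_1,\mu_1-\mu_2)$. Hence
\begin{equation}\label{triple}
\sum_{j=1}^3r_j^k\sin k\delta_j=0\qquad\text{for all odd }k.
\end{equation}

If $r_j\ne0$, then $r_je^{\ii\delta_j}$ is not real. The $j$th term of \eqref{triple} is then $\pm\operatorname{Im}\zeta_j^k$, where $\operatorname{Re}\zeta_j\ge0$, $\operatorname{Im}\zeta_j>0$, and the sign does not depend on the odd number $k$. For such a $\zeta$, the sequence $(\operatorname{Im}\zeta^{2n+1})_{n\ge0}$ is a nonzero combination of the geometric sequences with ratios $\zeta^2$ and $\bar\zeta^2$. Different $\zeta$ give disjoint sets of ratios, so these sequences are linearly independent. The nonzero terms of \eqref{triple} must therefore cancel in pairs.

Thus, among any three centres, the number with nonzero skewness is $0$ or $2$. This proves the second bound. Suppose that there were four centres, the first having nonzero skewness. Then each pair among the other three would contain exactly one centre with nonzero skewness, which is impossible. \qed

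{\sc Proof of Corollary \ref{cor:msa}.} Suppose that $f=f(\cdot|0,g_1,\lambda_1)=f(\cdot|d,g_2,\lambda_2)$.

\emph{Step 1. The bases agree.} If not, we may assume that $\alpha_p(g_2)=o(\alpha_p(g_1))$. By \eqref{phi},
\[
\alpha_p(g_1)=\operatorname{Re}\left[e^{\ii pd}\{\alpha_p(g_2)+\ii\lambda_2D_p(g_2)/2\}\right].
\]
If $d/\pi$ is rational, then $\alpha_p(g_1)=\alpha_p(g_2)$ for infinitely many $p$, a contradiction. Let $d/\pi$ be irrational, and put $M_p=\sup_{k\ge p}|\alpha_k(g_1)|$. The last display gives
\[
|\alpha_p(g_1)|\le\sum_{|j|\le1}|\alpha_{p+j}(g_2)|=o(M_{p-1}).
\]
Hence $M_p=o(M_{p-1})$ and $M_p^{1/p}\to0$. So $g_1$, and with it $f$, is entire. Lemma \ref{lem:orbit} gives $\lambda_1=\lambda_2=0$, and $f$ is uniform by Theorem \ref{thm:class}(c). This contradicts $\alpha_1(g_1)\ne0$.

\emph{Step 2. The other parameters agree.} Now $g_1=g_2$. Since $D_1=1-\alpha_2>0$, the value of $|\varphi_1|$ determines $\lambda^2$. If $\lambda_2=\lambda_1$, then $\varphi_1\ne0$ gives $d=0$ in $\T$. If $\lambda_2=-\lambda_1\ne0$, then for large $p$
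\[
e^{\ii pd}=\frac{1+\ii\lambda_1e_p/2}{1-\ii\lambda_1e_p/2}.
\]
The right side stays away from $1$, whereas $\liminf_p|e^{\ii pd}-1|=0$. This recurrence argument is that of Miyata et al.\ (2022). \qed

{\sc Proof of Theorem \ref{thm:ratio}.} Let $g\in\mathcal{R}$ and $\rho=\rho(g)$, and let $W(t)=\sum_jw_je^{\ii jt}$ be a nonzero trigonometric polynomial. Then
\begin{equation}\label{asym}
\int_{\T}e^{\ii pt}g(t)W(t)\,dt=\sum_jw_j\alpha_{p+j}=\alpha_{p+m}\{L+o(1)\}\qquad(p\to\infty).
\end{equation}
If $\rho\ne0$, this holds with $m=0$ and $L=\sum_jw_j\rho^j$. If $\rho=0$, it holds with $m$ the least index such that $w_m\ne0$, and $L=w_m\ne0$.

(a) Take $W=1+S$. Then $w_0=1$ and the other $w_j$ are purely imaginary. Thus $\operatorname{Re}L=1$ if $\rho\ne0$, and $L\ne0$ in either case. As $\alpha_{p+m}$ is real,
\[
\varphi_p/\overline{\varphi_p}=e^{2\ii p\mu}(L/\bar L)\{1+o(1)\}.
\]
This proves \eqref{mu}, so $\mu$ is determined modulo $\pi$. The inequality $E\{\cos(\Theta-\mu)\}=\alpha_1>0$ then determines $\mu$. The even part of the density about $\mu$ is $g$. Finally, $S$ is determined on the open set $\{g>0\}$, and hence everywhere.

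(b) Let $\mu=0$, and let $(d,\lambda_2)$ be a representation with $d\notin\pi\Z$. By \eqref{refl}, $gW$ is symmetric about $d$, where
\begin{equation}\label{W}
W(t)=(1+\lambda\sin t)\{1-\lambda_2\sin(t-d)\}.
\end{equation}
So $e^{-\ii pd}$ times the integral in \eqref{asym} is real, and $\operatorname{Im}(e^{-\ii pd}L)\to0$. If $L\ne0$, comparing $p$ with $p+1$ gives $\sin d=0$, which is false. Thus $\rho\ne0$ and
\[
0=L=\left\{1-\frac{\ii\lambda}{2}(\rho-\rho^{-1})\right\}\left\{1+\frac{\lambda_2}{2}(\rho+\rho^{-1})\sin d+\frac{\ii\lambda_2}{2}(\rho-\rho^{-1})\cos d\right\}.
\]
The second factor must vanish. Its real part gives $\lambda_2\sin d=-2\rho/(1+\rho^2)\ne0$. If $|\rho|=1$, this forces $\cos d=0$. If $|\rho|<1$, the imaginary part does.

We may therefore take $d=\pi/2$. Theorem \ref{thm:class}(a) with $q=2$ gives $f(\theta)=(1+\lambda\sin\theta)(1-\lambda_2\cos\theta)h(\theta)$, so $g$ has the stated form with $a=-\lambda_2$. The converse follows from the same part of Theorem \ref{thm:class}. \qed

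{\sc Proof of Proposition \ref{prop:JP}.} All the bases have $\alpha_1>0$; for the Jones--Pewsey bases this holds because they are strictly decreasing on $[0,\pi]$. By Appendix \ref{app:moments}, they belong to $\mathcal{R}$ unless $1/\psi$ is a positive integer. In view of Theorem \ref{thm:ratio}(a) and \eqref{recover}, it remains to show that a density with centre $0$ and base $g\propto(1+a\cos t)^n$, where $0<a<1$ and $n\ge2$, has no centre $d\notin\pi\Z$.

If it had, $gW$ would be symmetric about $d$, with $W$ as in \eqref{W}. The zeros of $g$ are non-real, have multiplicity $n$, and have real part $\pi$ modulo $2\pi$. If $z$ is one of them, then $2d-z$ is a multiple zero of $gW$ and is not a zero of $g$. It is thus a multiple non-real zero of $W$. But by (Z), the non-real zeros of the two factors of $W$ are simple, and their real parts differ modulo $\pi$. This is a contradiction.

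For the cardioid family, let $0<a,\lambda<1$ and $\mu'=\mu+\pi/2$. Then
\[
\{1+a\cos(\theta-\mu)\}\{1+\lambda\sin(\theta-\mu)\}=\{1+\lambda\cos(\theta-\mu')\}\{1-a\sin(\theta-\mu')\},
\]
so the family is not identifiable. \qed

{\sc Proof of Proposition \ref{prop:near}.} Fix $\kappa>0$. For a large integer $q$, put $d=\pi/q$, $r=(\kappa/2)\sin(d/2)$ and $\lambda=2r/(1+r^2)$. Define the density
\[
f_q(\theta)\propto\exp\left\{\sum_{k\ \mathrm{odd}}\frac{b_k(r)}{\sin(kd/2)}\cos k(\theta-d/2)\right\}.
\]
The first coefficient is $\kappa$. Since $|\sin(kd/2)|\ge\sin(d/2)$ for odd $k$, the $k$th coefficient is at most $\kappa r^{k-1}$ in modulus. Hence $f_q$ is real analytic and tends in $C^2$ to the von Mises density as $q\to\infty$.

By Lemma \ref{lem:refl}, $f_q$ has the representations $(0,\lambda)$ and $(d,-\lambda)$. As $f_q$ is symmetric about $d/2$, formula \eqref{recover} gives the same base $g_q$ at both centres. So $\mathcal{F}(\{g_q\})$ is not identifiable.

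The bases $g_q$ also tend to the von Mises density in $C^2$, and $g_q'(0)=g_q'(\pi)=0$. The limit has a negative derivative on $(0,\pi)$ and nonzero second derivatives at $0$ and $\pi$. Therefore $g_q'<0$ on $(0,\pi)$ for large $q$. \qed

{\sc Proof of Proposition \ref{prop:mix}.} We use a dominant-term argument, as in Teicher (1963) and Holzmann et al.\ (2004). Suppose that two mixtures coincide. For each pair $(\mu,g)$, let $x_{\mu,g}$ and $y_{\mu,g}$ be the differences between the two values of $w$ and of $w\lambda/2$, respectively, an absent component having weight zero. By \eqref{phi},
\[
\sum_g\alpha_p(g)\sum_\mu e^{\ii p\mu}\{x_{\mu,g}+\ii\,y_{\mu,g}\,e_p(g)\}=0\qquad(p\ge1).
\]
We must show that all these real coefficients vanish. If not, then among the bases with a nonzero coefficient choose the greatest, $g$, in the order \eqref{order} of Appendix \ref{app:moments}. Dropping $g$ from the notation, we have
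\[
\sum_\mu x_\mu e^{\ii p\mu}+\ii\,e_p\sum_\mu y_\mu e^{\ii p\mu}=o(\min\{1,e_p\}).
\]
A finite sum $\sum_\mu z_\mu e^{\ii p\mu}$ tends to zero only if all $z_\mu=0$, as one sees by multiplying by $e^{-\ii p\mu}$ and averaging over $p$. By Appendix \ref{app:moments}, $e_p$ has a limit $e_\infty\in[0,\infty]$.

If $0<e_\infty<\infty$, we get $x_\mu+\ii e_\infty y_\mu=0$, so $x_\mu=y_\mu=0$ for all $\mu$. If $e_\infty=\infty$, division by $e_p$ gives $y_\mu=0$ for all $\mu$, and then $x_\mu=0$. If $e_\infty=0$, we get $x_\mu=0$ for all $\mu$, and division by $e_p$ then gives $y_\mu=0$. Each case contradicts the choice of $g$. \qed

{\sc Proof of Proposition \ref{prop:cyl}.} Suppose that $f$ arises from two parameters with locations $\mu_1$ and $\mu_2$. Choose $x$ and $x'$ for the first base as in the definition of $\mathcal{K}$. The skewing factors cancel in $f(\theta,x)/f(\theta,x')$, so this ratio extends to a continuous function symmetric about both $\mu_1$ and $\mu_2$. It then has period $2(\mu_2-\mu_1)$, whence $\mu_2-\mu_1\in\pi\Z$. Since $E\{\cos(\Theta-\mu_j)\}>0$ for both $j$, we get $\mu_1=\mu_2$. The formulas \eqref{recover} now recover $f_0$ and $\lambda$. \qed

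\section{Cosine moments of the standard bases}\label{app:moments}
\emph{Von Mises bases.} Here $\alpha_p=I_p(\kappa)/I_0(\kappa)$. The modified Bessel functions satisfy $I_p(\kappa)\sim(\kappa/2)^p/p!$ and $I_{p-1}(\kappa)-I_{p+1}(\kappa)=(2p/\kappa)I_p(\kappa)$. Hence $g\in\mathcal{R}$, $\rho(g)=0$ and $e_p=2p/\kappa$.

\emph{Wrapped stable bases.} From $\alpha_p=\exp(-\sigma|p|^\tau)$ we obtain $g\in\mathcal{R}$ and $e_p>0$ for $p\ge1$. More precisely,
\[
\begin{array}{lll}
\rho(g)=1,&e_p\sim2\sigma\tau p^{\tau-1}&\text{if }\tau<1,\\
\rho(g)=e^{-\sigma},&e_p=2\sinh\sigma&\text{if }\tau=1,\\
\rho(g)=0,&\log e_p\sim\sigma\tau p^{\tau-1}&\text{if }\tau>1.
\end{array}
\]

Let $g$ and $g'$ be distinct members of the union of these two classes. Then $\log\alpha_p(g)-\log\alpha_p(g')$ eventually has constant sign. Its modulus has exact order $p$ for two von Mises bases, $p^{\max(\tau,\tau')}$ for two stable bases, and $\max(p\log p,p^\tau)$ for one of each. In every case it is of larger order than $1+|\log e_p(g)|+|\log e_p(g')|$. The union is therefore totally ordered by the relation
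\begin{equation}\label{order}
g'\prec g\quad\Longleftrightarrow\quad\alpha_p(g')\{1+e_p(g')\}=o\bigl(\alpha_p(g)\min\{1,e_p(g)\}\bigr).
\end{equation}

\emph{Jones--Pewsey bases with $\psi\ne0$.} Put $\nu=1/\psi$ and $s=\tanh(\kappa\psi/2)$. Then $g(t)\propto|1+se^{\ii t}|^{2\nu}$, and the binomial series gives, for a constant $C>0$,
\[
\alpha_p=Cs^p\sum_{j\ge0}\binom{\nu}{j}\binom{\nu}{p+j}s^{2j}\qquad(p\ge0).
\]
Suppose that $\nu$ is not a positive integer. Then $\binom{\nu}{p+1}/\binom{\nu}{p}=(\nu-p)/(p+1)\to-1$. Choose $\eta>1$ with $\eta s^2<1$. For all large $p$, we have $|\binom{\nu}{p+j}/\binom{\nu}{p}|\le\eta^j$ for every $j\ge0$. Dominated convergence yields
\[
\alpha_p\sim C(1-s^2)^\nu\binom{\nu}{p}s^p .
\]
Hence $g\in\mathcal{R}$ with $\rho(g)=-s$.

Finally, the derivative of $\log g$ with respect to $x=\cos t$ is $\nu a/(1+ax)$, with $a=\tanh(\kappa\psi)$, if $\psi\ne0$, and it is $\kappa$ if $\psi=0$. Thus $g$ determines $(\kappa,\psi)$, and Proposition \ref{prop:JP} also gives identifiability in the usual parameters $(\mu,\kappa,\psi,\lambda)$ on the set $\psi\ne1$.

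\end{document}
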